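# A (0.8735 − ε)-Approximation Algorithm for MAX $\frac n2$-DIRECTED-BISECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In MAX $\frac n2$-DIRECTED-BISECTION one selects half of the vertices of a digraph with nonnegative arc weights so that the arcs leaving the selected set have maximum weight. For every fixed $\varepsilon>0$ we give a randomized polynomial-time algorithm with expected performance ratio $0.8735-\varepsilon$. Xu, Han, Huang and Zhang obtained 0.6458, and 0.87461 is NP-hard under the Unique Games Conjecture. Our algorithm rounds a Lasserre relaxation with a nonlinear bias function that is balanced separately for each instance. We also prove that no linear bias function achieves 0.8734 on every arc. The analysis uses no computer search.

**Key words:** MAX $\frac n2$-DIRECTED-BISECTION, Approximation algorithm, Lasserre hierarchy, Threshold rounding.

## 1. Introduction

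Let $G=(V,A)$ be a loopless digraph with an even number $n$ of vertices and weights $w_{ij}\ge0$. For $S\subseteq V$, let $w(S)$ be the weight of the arcs from $S$ to $V\setminus S$. MAX $\frac n2$-DIRECTED-BISECTION (MDB) asks for a set attaining $w^*=\max\{w(S):|S|=n/2\}$. Without the size constraint this is MAX DICUT. A randomized algorithm has ratio $r$ if it always returns a feasible set and the expected weight is at least $rw^*$.

For MAX DICUT, semidefinite programming gave the ratios 0.796 of Goemans and Williamson [7], 0.859 of Feige and Goemans [6], and 0.874 of Lewin, Livnat and Zwick [9]. Brakensiek, Huang, Potechin and Zwick [4] reached 0.87446. They also showed that 0.87461 is NP-hard under the Unique Games Conjecture, a proof of which is announced in [10]. Adding $n$ isolated vertices transfers this hardness to MDB.

For MDB, Ageev, Hassin and Sviridenko [1] obtained 0.5, and Halperin and Zwick [8] obtained 0.6440. Xu, Han, Huang and Zhang [13] raised this to 0.6458. They also treated MAX $\frac n2$-DENSE-SUBGRAPH (DSP), where one maximizes the weight of the edges inside a set of $n/2$ vertices.

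Raghavendra and Tan [11] later showed how to handle cardinality constraints with the Lasserre hierarchy. Austrin, Benabbas and Georgiou [2] refined their rounding. For undirected MAX BISECTION they obtained 0.8736 with linear biases and 0.8776 with a pairing rule. Wu, Du and Xu [12] applied hierarchy rounding to a class of bisection problems and obtained an improved ratio that is the same for MDB and DSP. This is the closest earlier work on MDB that we know. We have seen only its abstract and do not quote its numerical ratio. Instead we prove that the usual edge-by-edge analysis cannot reach 0.8734, either for MDB with linear biases or for DSP with any balanced rule that sees only the biases.

Our main result, Theorem 3.7, is the ratio $0.8735-\varepsilon$ for MDB, in randomized time $n^{\mathrm{poly}(1/\varepsilon)}$. We use conditioning (cf. [3, 11]), threshold rounding (cf. [2, 9, 11]), corrections to linear biases that cancel in total (cf. [2]), and non-odd rounding functions with their reflections (cf. [4]). The bias rule and its analysis are new.

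Section 2 describes the algorithm, and Section 3 proves its guarantee. Section 4 contains the two limitations just mentioned. Section 5 discusses what remains open.

## 2. The Austrin–Benabbas–Georgiou Algorithm and the New Bias Rule

Write $w_A$ for the total arc weight. A random bisection shows that $w_A\le4w^*$. For unit vectors $v_0,\dots,v_n$ put
$$\mu_i=v_0\cdot v_i,\qquad \bar v_i=\frac{v_i-\mu_iv_0}{\sqrt{1-\mu_i^2}},\qquad z_{ij}=\frac{1+\mu_i-\mu_j-v_i\cdot v_j}{4}.$$
The next lemma is the directed version of [2, Lemma 3.1]. We include the argument, which comes from [2, 3, 11]. As usual, we ignore the arbitrarily small error in solving a semidefinite program.

**Lemma 2.1.** *Let $0<\varepsilon<1/2$ and $n\ge2\varepsilon^{-2}$. In time $n^{\mathrm{poly}(1/\varepsilon)}$ one can find unit vectors such that*

1. *$\sum_i\mu_i=0$, and $|\mu_i|<1$ for all $i\in V$;*
2. *$1+a\mu_i+b\mu_j+ab\,v_i\cdot v_j\ge0$ for all $i,j$ and $a,b\in\{-1,1\}$;*
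3. *$\sum w_{ij}z_{ij}\ge w^*-3\varepsilon w_A$;*
4. *$n^{-2}\sum_{i,j}|\bar v_i\cdot\bar v_j|\le\varepsilon^2$.*

*Proof.* Let $\ell=\lceil12\varepsilon^{-7}\rceil$. Solve the Lasserre relaxation of degree $2\ell+4$ of
$$\max\Big\{\tfrac14\sum w_{ij}(1+x_i)(1-x_j):\ \sum_ix_i=0,\ x_i^2=1\Big\}.$$
Conditioning on $x_j$ lowers the expected variance of $x_i$ by at least $\operatorname{Cov}(x_i,x_j)^2$. Hence, for some $t<\ell$, conditioning on sampled values of $t$ random variables makes the mean squared covariance at most $1/\ell$ in expectation. It exceeds $3/(\varepsilon\ell)$ with probability at most $\varepsilon/3$.

The conditioned objective is at most $w_A$ and has mean at least $w^*$. So it is at least $w^*-\varepsilon w_A$ with probability at least $\varepsilon/(1+\varepsilon)$. Some conditioning therefore satisfies both bounds, and we find it by enumeration. Its mean absolute covariance is at most $\varepsilon^3/2$.

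Now modify the moments by resampling each variable uniformly, independently with probability $\varepsilon$. This costs at most $2\varepsilon w_A$, shrinks the off-diagonal covariances, and makes every variance at least $\varepsilon$. Gram vectors of the new moment matrix satisfy 1–4. □

Let $\Phi$ be the standard normal distribution function, $\Psi=2\Phi-1$ and $T=\Psi^{-1}$. The scheme of [2] is as follows. Instances with $n<2\varepsilon^{-2}$ are solved by enumeration.

**Step 1. SDP Solving:** Compute the vectors of Lemma 2.1.

**Step 2. Bias Selection:** From $\mu_1,\dots,\mu_n$, choose $r_1,\dots,r_n\in[-1,1]$ with $\sum_ir_i=0$.

**Step 3. Randomized Rounding:** Draw a standard Gaussian vector $\mathbf g$. Set $y_i=1$ if $\mathbf g\cdot\bar v_i\le T(r_i)$, and $y_i=-1$ otherwise. Let $S=\{i:y_i=1\}$.

**Step 4. Vertex Swapping:** Move $|\sum_iy_i|/2$ uniformly random vertices from the larger side to the smaller. Output the resulting set $\tilde S$.

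Note that $E[y_i]=r_i$. A fixed rule $r_i=f(\mu_i)$ is always balanced only if $f$ is linear, so we let $f$ depend on the instance. Fix
$$\alpha=0.8735,\qquad c=0.8645,$$
write $x_+=\max\{x,0\}$, and define
$$h(x)=0.009\big(\min\{x+0.185,\ 0.1,\ 0.085-x\}\big)_++0.02\,(x-0.185)_+ .$$

**Step 2′. Balanced Correction:** Choose $\lambda\in[0,1]$ with $\lambda\sum_ih(\mu_i)=(1-\lambda)\sum_ih(-\mu_i)$. Set $r_i=f(\mu_i)$, where
$$f(x)=cx+\lambda h(x)-(1-\lambda)h(-x).$$

Such a $\lambda$ exists because $h\ge0$, and it gives $\sum_ir_i=0$. We call the scheme with Step 2′ **Algorithm 2.1**.

The arcs that are hardest for linear rules have both biases near $0.18$, or both near $-0.18$, with the tail bias slightly larger. The function $h$ almost vanishes at these two points but increases to the right of each, which helps these arcs. For every $\lambda$,
$$0.8555\le f'\le0.8845\ \text{ a.e.},\qquad |f(x)|\le\min\{0.8808,\ 0.8845|x|+0.0009\}.\tag{2.1}$$

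## 3. Approximation of MDB

Fix an arc $(i,j)$ and any $\lambda\in[0,1]$. Write $\mu=\mu_i$, $\nu=\mu_j$, $\rho=-\bar v_i\cdot\bar v_j$, and
$$M=\frac{\mu-\nu}2,\quad m=|M|,\quad D=\frac{\mu+\nu}2,\quad W=\sqrt{(1-\mu^2)(1-\nu^2)}.$$
For rounding biases $r$ at $i$ and $r'$ at $j$, put $t=T(r)$, $t'=T(r')$ and
$$p=\frac{r-r'}2,\quad q=\frac{r+r'}2,\quad u=\frac{t-t'}2,\quad v=\frac{t+t'}2,\quad W'=\sqrt{(1-r^2)(1-r'^2)}.$$
Let $P=\Pr[y_i=1,\,y_j=-1]$ and $K(p,q)=-E[y_iy_j]$, so that $4P=1+2p+K(p,q)$. Our aim is to prove
$$H:=4(P-\alpha z_{ij})\ge0\qquad\text{when } r=f(\mu),\ r'=f(\nu).$$
The substitution $(\mu,\nu,\lambda)\mapsto(-\nu,-\mu,1-\lambda)$ preserves $H$, so we assume $D\ge0$.

For $0\le\rho<1$ let $k=\sqrt{(1-\rho)/(1+\rho)}\in(0,1]$. Conditioning on one of the two Gaussians gives
$$\frac{\partial(4P)}{\partial r}=\omega_1:=1+\Psi(ku-v/k),\qquad -\frac{\partial(4P)}{\partial r'}=\omega_2:=1+\Psi(ku+v/k).\tag{3.1}$$
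The two arguments of $\Psi$ equal $(-t'-\rho t)/\sqrt{1-\rho^2}$ and $(t+\rho t')/\sqrt{1-\rho^2}$. Put
$$\beta=\sqrt{\pi/2},\qquad J=2-\frac4\pi\arctan k,\qquad \eta=\frac{0.00153\,k}{1-k^2}.$$

**Lemma 3.1.** *The following hold, with $0\le\rho<1$ in (b) and (c).*

*(a) $u$ has the sign of $p$, and $\beta|p|\le|u|\le\beta|p|/W'$. The same holds for $v$ and $q$.*

*(b)* $\displaystyle K(p,q)\ge K(0,q)+kp^2+\frac\pi{24}k(1-k^2)p^4-\frac\pi4\Big(\frac1k-k\Big)\frac{p^2q^2}{W'^2}.$

*(c) $1+K(0,q)\ge J-q^2/k$. If $k<1$, also $1+K(0,q)\ge J-0.972\,q^2/k-\eta$.*

*(d) $|\operatorname{Cov}(y_i,y_j)|\le\kappa(|\rho|)W'$, where $\kappa(\sigma)=\frac2\pi\sigma+(1-\frac2\pi)\sigma^2$.*

*Proof.* Comparing the Gaussian measure of a square with those of its inscribed and circumscribed discs gives
$$1-x^2\le e^{-T(x)^2/2}\le\sqrt{1-x^2}.$$
Thus $\beta\le T'(x)\le\beta/(1-x^2)$. Together with $\sinh|\operatorname{artanh}r\pm\operatorname{artanh}r'|=|r\pm r'|/W'$, this proves (a).

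The function $K$ is even in each variable, so let $p,q\ge0$. Set $F(s)=\frac12(\Psi(s+v)+\Psi(s-v))$. Then $F(u)=p$ and $F(s)\le s/\beta$ for $s\ge0$. By (3.1),
$$\partial_pK=\Psi(ku-v/k)+\Psi(ku+v/k)=2k\int_0^u e^{(1-k^2)s^2/2-(k^{-2}-1)v^2/2}\,dF(s).\tag{3.2}$$
Using $e^x\ge1+x$, $s\ge\beta F(s)$ and (a), we get
$$\partial_pK\ge2kp+\frac\pi6k(1-k^2)p^3-\frac\pi2\Big(\frac1k-k\Big)\frac{pq^2}{W'^2}.$$
Since $W'^2=((1-q)^2-p^2)((1+q)^2-p^2)$ decreases in $p$, integration gives (b).

For (c), we have $1+K(0,0)=1+\frac2\pi\arcsin\rho=J$. With $\gamma=\frac\pi4(k^{-2}-1)$,
$$-\partial_qK(0,q)=\frac2k\int_0^qe^{-(k^{-2}-1)T(x)^2/2}dx\le\frac2k\int_0^qe^{-\gamma x^2}dx.\tag{3.3}$$
This gives the first bound. For the second, put $s=\gamma q^2$ and use $e^{-x}\le1-x+x^2/2$. For $s\le0.1$,
$$k\gamma\big(1+K(0,q)-J+0.972q^2/k\big)\ge-0.028s+\frac{s^2}6-\frac{s^3}{30}\ge-0.028s+\frac{49s^2}{300}\ge-0.0012.$$
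For $s\ge0.1$ the mean of $e^{-\gamma x^2}$ on $[0,q]$ is below $0.968$, so the left side increases with $q$. Finally, $0.0012/(k\gamma)\le\eta$.

For (d), expand $y_i$ and $y_j$ in orthonormal Hermite polynomials, with coefficients $a_l$ and $b_l$. Then $\operatorname{Cov}(y_i,y_j)=\sum_{l\ge1}(-\rho)^la_lb_l$. Here $\sum_{l\ge1}|a_lb_l|\le W'$ and $|a_1b_1|=\frac2\pi e^{-(t^2+t'^2)/2}\le\frac2\pi W'$, which gives (d). □

Until Lemma 3.6 we assume $0\le\rho<1$. We first bound the slack of the linear rule $x\mapsto cx$ on the undirected edge $ij$, namely
$$\Delta=1+K(cM,cD)-\alpha(1-v_i\cdot v_j).$$
Write $\arcsin\mu=\theta_1+\theta_2$ and $\arcsin\nu=\theta_2-\theta_1$, and let $X=\sin^2\theta_1$, $Y=\sin^2\theta_2$. Then
$$M^2=X(1-Y),\quad D^2=Y(1-X),\quad W=1-X-Y,\quad 1-v_i\cdot v_j=\frac{2(1-Y+k^2X)}{1+k^2}.$$
The triangle inequality $1+v_i\cdot v_j\ge2D$ becomes $(\sqrt Y-k^2\sqrt{1-X})(\sqrt Y-\sqrt{1-X})\ge0$. Since $W>0$ and $X\ge m^2$, it follows that
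$$Y\le k^4(1-X)\le k^4(1-m^2),\qquad Y/k^2\le D\le D^*:=k^2(1-m^2).\tag{3.4}$$
Define the following functions of $k$:
$$g=J-\frac{2\alpha}{1+k^2},\quad e=J-2\alpha+c^2k,\quad a=\frac\pi{24}c^4k(1-k^2),\quad d_\chi=\frac{\chi c^2}k-\frac{2\alpha}{1+k^2}.$$

**Lemma 3.2.** *Let $(\chi,\eta_\chi)=(1,0)$, or let $k<1$ and $(\chi,\eta_\chi)=(0.972,\eta)$. Then*
$$\Delta\ge(1-m^2)g+m^2e+am^4-\eta_\chi-d_\chi Y(1-k^2X)+(\chi-N)c^2\Big(\frac1k-k\Big)XY$$
*with $N=0.78$. If $k\le0.5$ and $m\le0.36$, one may take $N=0.66$.*

*Proof.* Apply Lemma 3.1(b),(c) at $(p,q)=(cM,cD)$ and substitute $X=m^2+XY$. This gives the inequality for every
$$N\ge N_0:=\frac{\pi c^2(1-X)(1-Y)}{4(1-c^2\mu^2)(1-c^2\nu^2)}.$$
Put $C_1=\sqrt{1-\mu^2}$ and $C_2=\sqrt{1-\nu^2}$. Then $(1-X)(1-Y)=(C_1+C_2)^2/4$. By the Cauchy–Schwarz inequality,
$$(1-c^2+c^2C_1^2)(1-c^2+c^2C_2^2)\ge c^2(1-c^2)(C_1+C_2)^2.$$
Hence $N_0\le\pi/(16(1-c^2))<0.78$.

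In the restricted range, (3.4) gives $s:=M^2+D^2\le0.177$. Therefore $N_0\le\frac\pi4c^2(1-s)/(1-2c^2s)<0.66$. □

**Lemma 3.3.** *At some point of the segment from $(c\mu,c\nu)$ to $(f(\mu),f(\nu))$, the numbers $\omega_1,\omega_2$ of (3.1) satisfy*
$$H=\Delta-0.018M+\lambda E_1+(1-\lambda)E_2,\tag{3.5}$$
*where*
$$E_1=\omega_1h(D+M)-\omega_2h(D-M),\qquad E_2=\omega_2h(M-D)-\omega_1h(-M-D).$$
*In particular, $H\ge0$ whenever*
$$\Delta\ge0.018m+0.0018\quad\text{and}\quad\Delta\ge0.022m+0.04(D-0.185).\tag{3.6}$$

*Proof.* For the linear rule, $4(P-\alpha z_{ij})=\Delta-0.018M$. The mean value theorem gives (3.5). For (3.6), use $0\le\omega_1,\omega_2\le2$ and $0\le h(x)\le\max\{0.0009,\ 0.02(x-0.185)\}$. □

**Lemma 3.4.** *If $k\le0.35$ or $k\ge0.5$, then $H\ge0$.*

*Proof.* Let $b=\min\{g,\ g-k^4d_1\}$. Lemma 3.2 with $\chi=1$ and (3.4) give
$$\Delta\ge(1-m^2)b+m^2e+am^4.\tag{3.7}$$
The two functions defining $b$ have derivatives
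$$\frac{4\alpha k-\frac4\pi(1+k^2)}{(1+k^2)^2}\qquad\text{and}\qquad4\alpha k-3c^2k^2-\frac4{\pi(1+k^2)}.$$
Both are negative on $(0,0.35]$ and exceed $0.08$ on $[0.5,1]$. So $b$ and $\tilde b=b-0.04k^2$ decrease on the first interval and increase on the second. The function $a$ is concave, and $e$ is convex with its minimum at $k=0.8388\ldots$. These facts give the following lower bounds.

| $k$ | $b$ | $\tilde b$ | $e$ | $a$ | $x_0$ |
|---|---|---|---|---|---|
| $(0,0.35]$ | 0.0062 | 0.0013 | 0.085 | 0 | 0 |
| $[0.5,0.52]$ | 0.00599 | −0.00401 | 0.031 | 0.027 | 0.08 |
| $[0.52,0.6]$ | 0.0097 | −0.0011 | 0.0133 | 0.027 | 0.2 |
| $[0.6,0.7]$ | 0.0273 | 0.0129 | −0.0015 | 0.026 | 0.75 |
| $[0.7,0.75]$ | 0.0499 | 0.0303 | −0.0059 | 0 | |
| $[0.75,1]$ | 0.0625 | 0.04 | −0.0088 | 0 | |

By (3.4) and (3.7), condition (3.6) holds if both
$$(1-m^2)b+m^2e+am^4-0.018m-0.0018$$
and
$$(1-m^2)\tilde b+m^2e+am^4-0.022m+0.0074$$
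are nonnegative. Insert the tabulated bounds. In the first four rows, using $m^4\ge2x_0m^2-x_0^2$ leaves quadratics with positive constant term and negative discriminant. In the last two rows, both expressions decrease in $m$ and are positive at $m=0.75$.

There remains the case $k\ge0.7$ and $\tau:=1-m\le0.25$. The function $e+a$ is convex, and at $k=1$ it is positive with negative derivative. So $e+a>0$. Also $a\le0.0262$ here, and (3.7) gives
$$\Delta\ge(1-m^2)(b-am^2)\ge0.041\tau.$$

Now $\mu$ and $\nu$ have opposite signs and absolute values at least $1-2\tau$. Along the segment of Lemma 3.3,
$$1.083(1-2\tau)\le|t|,|t'|\le T(0.8808)<1.56.$$
Since $\rho\le0.3423$, both arguments of $\Psi$ in (3.1) have the sign of $M$ and absolute value at least $0.54(1-4\tau)$.

If $M<0$, then $\omega_1,\omega_2\le1$, and $H\ge0.041\tau+0.018(1-\tau)-0.0163>0$.

If $M>0$, the concavity of $\Psi$ on $[0,\infty)$ gives $\omega_1,\omega_2\ge1.4-1.6\tau$. The negative terms of $E_1$ and $E_2$ vanish, so
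$$H\ge0.041\tau-0.018(1-\tau)+(1.4-1.6\tau)(0.0163-0.04\tau)=0.00482-0.02308\tau+0.064\tau^2>0.\ \square$$

The remaining range of $k$ contains the nearly tight arcs.

**Lemma 3.5.** *If $0.35\le k\le0.5$, then $H\ge0$.*

*Proof.* Put $\delta=k-0.42\in[-0.07,0.08]$.

*Bounds on $\Delta$.* Use Lemma 3.2 with $\chi=0.972$. Here $d_\chi>0$, so we may replace $1-k^2X$ by $1$ and $XY$ by $m^2Y$. The bound is then affine in $\zeta=Y/(k^4(1-m^2))\in[0,1]$. Let $L_0$ and $L_1$ be its values at $\zeta=0$ and $\zeta=1$. With (3.4),
$$\Delta\ge(1-\zeta)L_0+\zeta L_1,\qquad\zeta D^*\le D\le D^*.\tag{3.8}$$

At $k=0.42$ the function $g-\eta$ has value $0.007904\ldots$ and derivative $-0.02459\ldots$. Its second derivative is at least $1$ on our interval, so $g-\eta\ge0.0075$. The function $e-g$ decreases and is at least $0.024$. Hence
$$L_0\ge0.0075+0.024m^2\ge0.0041+0.018m.\tag{3.9}$$

The coefficient of $m^4$ in $L_1$ is nonnegative, so $L_1\ge B+Qm^2$, where
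$$B=J-2\alpha(1-k^2)-0.972c^2k^3-\eta,$$
$$Q=c^2k-2\alpha k^2+(1.944-N)c^2k^3-(0.972-N)c^2k^5.$$
From $\arctan0.42=0.3976279\ldots$ we get $B(0.42)=0.000294\ldots$ and $B'(0.42)=-0.001921\ldots$. Since $J''\ge1.6297k$ and $\eta''\le0.0118$, we have $B''\ge2.336-2.729\delta$. Thus
$$B\ge0.00029-0.00192\delta+1.13\delta^2.$$
For $N=0.66$ we have $Q(0.42)=0.07376\ldots$, $Q'(0.42)=-0.24857\ldots$ and $Q''\ge-1.68$. Thus
$$Q\ge0.0737-0.249\delta-0.84\delta^2.$$
Taking $N=0.78$ lowers $Q$ by at most $0.0085$.

*The case $m\ge0.36$.* Take $N=0.78$, and note that $D\le0.8704k^2$. By (3.9), $L_0$ exceeds both right sides of (3.6). Since $Q\ge0.039$, the function $B+Qm^2-0.022m$ increases in $m$. For $L_1$ it is therefore enough to consider $m=0.36$. There
$$B+Qm^2\ge0.00873-0.0342\delta+1.02\delta^2,$$
which exceeds both $0.00828$ and $0.00667+0.0293\delta+0.04\delta^2$. So (3.6) holds.

From now on $m\le0.36$ and $N=0.66$. Then
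$$L_1\ge0.00029+0.0737m^2-(0.00192+0.249m^2)\delta+1.02\delta^2>0.\tag{3.10}$$
If $D\le0.003$, then $\zeta<0.03$, so $\Delta\ge0.97L_0$ and (3.6) holds. Assume $D\ge0.003$.

*Bounds on $\omega_1,\omega_2$.* Along the segment of Lemma 3.3, $p$ has the sign of $M$ and $0.8555m\le|p|\le0.8845m$. The definition of $h$ and (3.4) give
$$0<cD-0.0022\le q\le cD+0.0046\le(1-m^2)\hat q,\qquad\hat q:=ck^2+0.0053.$$
Also $W'^2\ge1-2p^2-2q^2\ge(1-m^2)^2(1-2\hat q^2)$. Lemma 3.1(a) yields
$$0.29m\le\frac{k|u|}\beta\le0.54m,\qquad0\le\frac v{\beta k}\le\frac{\hat q}{k\sqrt{1-2\hat q^2}}\le s:=0.392+\delta.$$
The last inequality holds at $k=0.35$ and $k=0.5$. It holds in between because its left side is a product of two positive increasing convex functions of $k$. Since $|\Psi(\beta x)|\le|x|$, we conclude:

- If $M\ge0$, then $\omega_1\ge\underline\omega:=1-s+0.29m$ and $1\le\omega_2\le\overline\omega:=1+s+0.54m$.
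- If $M\le0$, then $\omega_1\le1$ and $\omega_2\le1+s-0.29m$.

*Reduction to affine functions of $D$.* Define
$$\begin{aligned}
R_0&=0,\qquad R_1=-0.018(0.185-D),\\
R_2&=0.018m-0.02(1+s-0.29m)(m+D-0.185),\\
R_3&=-0.018m+0.02\,\underline\omega\,(m+D-0.185),\\
R_4&=R_3-0.009\,\overline\omega\,(0.085+m-D),\qquad R_5=R_3-0.0009\,\overline\omega,\\
R_6&=-0.009m+0.009(0.185-D),\qquad R_7=-0.018m+0.0009,\\
R_8&=-0.027m+0.009(0.085+D).
\end{aligned}$$
We use $R_3,R_4$ only for $m\le0.18$, and $R_5$ only for $m\ge0.18$. Each of $-0.018M+E_1$ and $-0.018M+E_2$ is at least one of these functions, as the following cases show.

1. *$E_1$, $M\le0$.* If $\nu\ge0.185$, use $R_2$. Otherwise either $h(\nu)=0$, and we use $R_0$, or $D<0.085$ and $E_1\ge-0.0018\ge R_1$.
2. *$E_1$, $M\ge0$, $\nu\ge0.185$.* The expression equals $(0.04\omega_1-0.018)m-0.02(\omega_2-\omega_1)(\nu-0.185)$. As $\omega_1\ge0.528$ and $\omega_2-\omega_1\le1+s$, it is at least $-0.02(1+s)(D-0.185)\ge R_2$.
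3. *$E_1$, $M\ge0$, $\nu<0.185$.* Here $h(\mu)\ge0.02(\mu-0.185)$ and $h(\nu)\le\min\{0.0009,\ 0.009(0.085-\nu)_+\}$. Use $\min\{R_3,R_4\}$ if $m\le0.18$, and $R_5$ otherwise.
4. *$E_2$, $M\le0$.* Since $h(m-D)\le0.018m+0.009(0.185-D)_+$, use $\min\{R_0,R_1\}$.
5. *$E_2$, $M\ge0$.* If $m+D\le0.185$, then $E_2\ge-0.018(0.185-m-D)$, and we use $R_1$. Otherwise $E_2\ge h(m-D)$, and we use $\min\{R_6,R_7,R_8\}$.

By (3.5) it remains to prove $\Delta+R_l(D)\ge0$ for each $l$. Each $R_l$ is affine in $D$. Whether it increases or decreases, (3.8) reduces the claim to
$$L_0+\min\{R_l(0),R_l(D^*)\}\ge0\qquad\text{and}\qquad L_1+R_l(D^*)\ge0.$$
The first follows from (3.9), because every $R_l$ is at least $-0.0041-0.018m$ on $[0,D^*]$. The closest case is $R_4(0)\ge-0.018m-0.0147\cdot0.27$.

*The final quadratics.* For the second inequality, substitute
$$D^*\le0.1764+0.84\delta+\delta^2-0.12m^2\quad(l=2,6),\qquad D^*\ge(0.1764+0.84\delta)(1-m^2)\quad(\text{other }l).$$
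Expanding and using (3.10), we obtain
$$L_1+R_l(D^*)\ge0.00029+0.0737m^2+a_l+b_l\delta+0.97\delta^2\ge0.00029+0.0737m^2+a_l-\frac{b_l^2}{3.88},$$
with $a_l$ and $b_l$ as in the table. Higher powers of $m$ are bounded using $m\le0.36$, or $m\le0.18$ for $l=3,4$.

| $l$ | $a_l$ | bound on $\lvert b_l\rvert$ | resulting lower bound |
|---|---|---|---|
| 0 | $0$ | $.00192+.249m^2$ | $.00028+.071m^2$ |
| 1 | $-.000155-.0032m^2$ | $\lvert.0132-.26412m^2\rvert$ | $.00008+.069m^2$ |
| 2 | $.000239-.00989m+.0088m^2$ | $.02514+.0152m+.249m^2$ | $.000366-.0101m+.0764m^2$ |
| 3 | $-.000105-.00589m+.0032m^2$ | $.0085$ | $.000166-.0059m+.0769m^2$ |
| 4 | $.00104-.01798m-.0041m^2$ | $.0199$ | $.001227-.018m+.0696m^2$ |
| 5 | $-.00136-.0064m+.0032m^2$ | $.25m^2$ | $-.00107-.0064m+.0748m^2$ |
| 6 | $.000077-.009m$ | $.00948+.249m^2$ | $.000343-.009m+.0704m^2$ |
| 7 | $.0009-.018m$ | $.00192+.249m^2$ | $.001189-.018m+.0713m^2$ |
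| 8 | $.002352-.027m-.0016m^2$ | $\lvert.00564-.25656m^2\rvert$ | $.002633-.027m+.0706m^2$ |

The quadratic for $l=5$ is positive at $m=0.18$ and increases from there. All the others have negative discriminant. □

Lemmas 3.4 and 3.5 give $H\ge0$ for $0\le\rho<1$, and continuity extends this to $\rho=1$.

**Lemma 3.6.** *If $\rho<0$, then $H\ge0$.*

*Proof.* Put $\sigma=-\rho$ and
$$\sigma^*=\exp(-|\operatorname{artanh}\mu-\operatorname{artanh}\nu|),\qquad\xi=\exp(-|\operatorname{artanh}r-\operatorname{artanh}r'|).$$
Then
$$(1+\mu)(1-\nu)=2(\mu-\nu)_++\sigma^*W,\qquad(1+r)(1-r')=2(r-r')_++\xi W'.$$
The triangle inequalities give $\sigma\le\sigma^*$. By (2.1), $0<f'(x)(1-x^2)\le1-f(x)^2$ almost everywhere, so $\sigma^*\le\xi$. Lemma 3.1(d) gives
$$H\ge H_0(\sigma):=(1+r)(1-r')-\kappa(\sigma)W'-\alpha\big((1+\mu)(1-\nu)-\sigma W\big).$$
The function $H_0$ is concave, and $H_0(0)\ge0$ by the case $\rho=0$. So it suffices to prove $H_0(\sigma^*)\ge0$. We have
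$$H_0(\sigma^*)\ge2(r-r')_+-2\alpha(\mu-\nu)_++\Big(1-\frac2\pi\Big)\xi(1-\xi)W'.\tag{3.11}$$
This settles $\mu\le\nu$. Let $\mu>\nu$, so that $W'=2\xi(r-r')/(1-\xi^2)$.

If $\xi\ge0.28$, the last term of (3.11) is at least $0.044(r-r')$. This suffices, because $2\alpha(\mu-\nu)\le2.043(r-r')$ by (2.1).

If $\xi<0.28$, then $\kappa(\sigma^*)\le0.74\sigma^*$ and $W'\le1.075M$. Also $\sigma^*=W/((1+\mu)(1-\nu))\le W/(4M)$. Maximizing over $W$ gives
$$H_0(0)-H_0(\sigma^*)\le\frac W{4M}(0.74W'-\alpha W)_+\le\frac{0.04W'^2}M.\tag{3.12}$$
For the linear rule, $H_0(0)$ would be at least $0.1265-0.018M-0.1262M^2+0.126D^2$. Passing to $f$ loses at most
$$2\max\{0.0009,\ 0.02(D-0.185)\}\le0.0018+0.126D^2.$$
For $M\le0.75$ we therefore get $H_0(\sigma^*)\ge0.1247-0.065M-0.1262M^2>0$.

For $M=1-\tau\ge0.75$, passing to $f$ gains at least $1.43(0.0163-0.04\tau)$. Hence $H_0(0)\ge0.0056+0.18\tau$. Moreover $W'\le1-c^2M^2\le0.253+1.5\tau$, so the right side of (3.12) is at most $0.0035+0.071\tau$. □

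These lemmas give the main result.

**Theorem 3.7.** *For every $0<\varepsilon<1/2$, Algorithm 2.1 runs in time $n^{\mathrm{poly}(1/\varepsilon)}$ and returns a set $\tilde S$ of exactly $n/2$ vertices with*
$$E[w(\tilde S)]\ge(0.8735-16\varepsilon)\,w^*.$$
*Hence, for every fixed $\varepsilon>0$, MDB has a randomized polynomial-time $(0.8735-\varepsilon)$-approximation algorithm.*

*Proof.* Lemmas 3.4–3.6 hold for every $\lambda$. With Lemma 2.1 they give
$$E[w(S)]\ge\alpha\sum w_{ij}z_{ij}\ge\alpha(w^*-3\varepsilon w_A).$$
Let $Z=\sum_iy_i$. Step 2′ gives $E[Z]=0$. Lemmas 3.1(d) and 2.1 give $E[Z^2]\le\varepsilon^2n^2$, so $E|Z|\le\varepsilon n$.

Each arc of the cut has exactly one end on the larger side. Step 4 moves that end with probability at most $|Z|/n$. The expected loss is thus at most $\varepsilon w_A$. Since $w_A\le4w^*$, the theorem follows. □

## 4. Limits of Linear Biases and of Rounding for DSP

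The proof above compares each arc with its own contribution to the relaxation, as do the analyses in [2, 11]. We now show that such a comparison stays below 0.8734 for linear rules. For DSP it does so for every version of Step 2, including the pairing rule of [2].

**Proposition 4.1.** *(a) Let $\mu_i=0.235$, $\mu_j=0.115$ and $v_i\cdot v_j=-0.65$. These values satisfy the triangle inequalities. For every slope $x$ with $|0.235x|\le1$, the biases $r_i=x\mu_i$, $r_j=x\mu_j$ give $P<0.8734\,z_{ij}$.*

*(b) Suppose that $23n/70$ vertices have $\mu_i=0.235$ and the others have $\mu_i=-0.115$. For any $r_1,\dots,r_n\in[-1,1]$ with sum zero, there are $i$ in the first class and $j$ in the second such that, if $v_i\cdot v_j=0.65$, Step 3 gives*
$$\Pr[i,j\in S]<0.8734\cdot\tfrac14(1+\mu_i+\mu_j+v_i\cdot v_j).$$

*Proof.* (a) Here $4z_{ij}=1.77$, $\rho=0.70118\ldots$, $k=0.41910\ldots$ and $J<1.4947$. Let
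$$F(x)=4P=1+0.12x+K(0.06x,\,0.175x).$$
By (3.1), $F'=0.235\omega_1-0.115\omega_2$ decreases in $x$. Also $F'(0)>0$ and $F'(1)\le0.12-0.35\Psi(0.49)<0$. So the maximum is attained in $[0,1]$.

On that interval, Lemma 3.1(a) and (3.2) give $\partial_pK\le1.004\cdot2kp$. Lemma 3.1(a) also gives $T(s)^2\le1.065\beta^2s^2$ for $|s|\le0.175$. The equality in (3.3) then yields
$$1+K(0,q)\le J-\frac{q^2}k+\frac{1.065\,\gamma q^4}{6k}.$$
Consequently
$$F(x)\le1.4947+0.12x-0.07155x^2+0.00147x^4.$$
This polynomial is concave on $[0,1]$. At $x=0.865$ its value is below $1.5458$ and its derivative has absolute value below $10^{-4}$. Hence $F<1.5459<0.8734\cdot1.77$.

(b) By balance, the means of the $r_i$ over the two classes are $0.235x$ and $-0.115x$ for some $x$. Replacing $y_j$ by $-y_j$ turns $\Pr[i,j\in S]$ into the probability $P$ for the vectors of (a), with biases $r_i$ and $-r_j$. By (3.1), $P$ is concave in each bias separately. Its average over all pairs $(i,j)$ from the two classes is therefore at most $F(x)/4$. □

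## 5. Discussions

The ratio 0.8735 is within 0.0012 of the hardness bound 0.87461 of [4]. We chose $c$ and $h$ to keep the proof short and do not claim that they are optimal. It remains open whether MDB can be approximated as well as MAX DICUT. For the undirected analogue of this question, [5] gives evidence that the bisection constraint causes a loss.

We obtain no new ratio for DSP. In MDB, the two ends of a critical arc have biases of the same sign, and a balanced rule can still increase the difference of their rounding biases. In DSP the two biases have opposite signs, and balance can force the rule to be linear on them. So the equality of the two ratios found in [12] does not extend to the best edge-by-edge guarantees of the scheme in Section 2. These are at least 0.8735 for MDB and below 0.8734 for DSP.

## References

1. Ageev, A., Hassin, R. and Sviridenko, M. (2001), A 0.5-approximation algorithm for MAX DICUT with given sizes of parts, *SIAM J. Discrete Math.* 14, 246–255.
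2. Austrin, P., Benabbas, S. and Georgiou, K. (2016), Better balance by being biased: a 0.8776-approximation for Max Bisection, *ACM Trans. Algorithms* 13(1); arXiv:1205.0458.
3. Barak, B., Raghavendra, P. and Steurer, D. (2011), Rounding semidefinite programming hierarchies via global correlation. In: *Proceedings of FOCS 2011*.
4. Brakensiek, J., Huang, N., Potechin, A. and Zwick, U. (2023), Separating MAX 2-AND, MAX DI-CUT and MAX CUT. In: *Proceedings of FOCS 2023*; arXiv:2212.11191.
5. Brakensiek, J., Huang, N., Potechin, A. and Zwick, U. (2025), MAX BISECTION might be harder to approximate than MAX CUT, arXiv:2512.04951.
6. Feige, U. and Goemans, M. X. (1995), Approximating the value of two prover proof systems, with applications to MAX 2SAT and MAX DICUT. In: *Proceedings of ISTCS 1995*, pp. 182–189.
7. Goemans, M. X. and Williamson, D. P. (1995), Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, *J. ACM* 42, 1115–1145.
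8. Halperin, E. and Zwick, U. (2002), A unified framework for obtaining improved approximation algorithms for maximum graph bisection problems, *Random Structures Algorithms* 20, 382–402.
9. Lewin, M., Livnat, D. and Zwick, U. (2002), Improved rounding techniques for the MAX 2-SAT and MAX DI-CUT problems. In: *Proceedings of IPCO 2002*, pp. 67–82.
10. OpenAI (2026), The Unique Games Theorem, preprint, github.com/openai/math.
11. Raghavendra, P. and Tan, N. (2012), Approximating CSPs with global cardinality constraints using SDP hierarchies. In: *Proceedings of SODA 2012*; arXiv:1110.1064.
12. Wu, C., Du, D. and Xu, D. (2015), An improved semidefinite programming hierarchies rounding approximation algorithm for maximum graph bisection problems, *J. Comb. Optim.* 29; doi:10.1007/s10878-013-9673-1.
13. Xu, D., Han, J., Huang, Z. and Zhang, L. (2003), Improved approximation algorithms for MAX $\frac n2$-DIRECTED-BISECTION and MAX $\frac n2$-DENSE-SUBGRAPH, *J. Global Optim.* 27, 399–410.
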